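# Unmediated Trust

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study repeated games with public monitoring, public randomization, short-lived players, and at least two long-lived players. In public equilibria, moral hazard can keep patient players far below their commitment payoffs. Private strategies can remove this loss, with no mediator, cheap talk, or behavioral types. Suppose that signals are noisy, permit unbiased estimates of long-lived players' payoffs, and statistically link each long-lived player's action to that of a partner who can signal. Then patient players attain, in sequential equilibrium, every payoff vector that strictly dominates a static equilibrium and is interior to the set generated by fully mixed commitments. For one-period commitments, this holds for almost every monitoring structure with enough signals for pairwise full rank. In two separate binary trust games, any nonzero correlation between output shocks delivers all the gains from mediation in the patient limit.

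## 1 Introduction

Fudenberg, Kreps, and Maskin (1990) and Fudenberg and Levine (1994) showed that patience is an imperfect substitute for commitment when a long-lived player deals with short-lived ones. A seller at his best equilibrium payoff cannot be promised anything better. His effort must be sustained by punishments, which noise triggers even when he works. The resulting loss does not shrink as he becomes patient.

Vong (2025) removes this loss in a trust game by adding a mediator. The mediator keeps a state that is shown to the seller and hidden from buyers, and rewards the seller by letting him shirk while buyers continue to trade. Two questions remain. One, which Vong raises, is whether such gains exist in general games. The other is whether they need an outside party with the commitment power that the seller lacks.

I show that the gains exist in a broad class of games, and that a second long-lived player can replace the outside party. Take two copies of the binary trust game, with different sellers and different buyers. Neither seller affects the other's payoff or output distribution. Under the parameters of Vong's first example, a seller who could commit would earn $6$. If the two outputs are independent given efforts, no Nash equilibrium gives him more than $5/2$. If they are slightly correlated, the bound for public equilibria stays near $5/2$. Yet for every nonzero correlation, both sellers approach $6$ in sequential equilibrium as they become patient.

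My main result, Theorem 1, covers finite games with at least two long-lived players and public randomization. It assumes that long-lived players' deviations cannot be detected with certainty and that their payoffs can be estimated without bias from the public signal. It also assumes that each of them has a partner who can signal, and whose action is correlated with his own conditional on each signal. Consider the payoffs that the long-lived players could obtain by committing to fully mixed, history-dependent strategies. Every interior such vector that strictly dominates a static equilibrium is a sequential equilibrium payoff vector for patient players.

Theorem 2 obtains the conclusion for one-period commitments under almost every monitoring structure with enough signals for the pairwise rank condition of Fudenberg, Levine, and Maskin (1994). With only long-lived players, such rank conditions deliver a folk theorem in public strategies. With short-lived players, the restriction to public strategies can be costly even when they hold.

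The proof creates a commitment type inside a game of complete information. A short phase of mixing leaves the seller with private information about his partner's actions, and those actions determine whether she audits him. At a rare private history, his exposure to the audit exactly cancels every other incentive, so he is willing to follow any strategy. Buyers must allow for this history. After a long run of good outputs they consider it very likely, and a seller who does not have it can shirk under its cover. This supplies the reward that public equilibria lack. Expected exposure is small, so the audit costs little.

**Related literature.** Two ideas come from Vong (2025): rewards can take the form of hidden shirking, and the short-lived players' filtering problem is tractable if their forecast of current play is held fixed. Sugaya and Wolitzky (2025) study nonrecursive incentives when signals can be withheld from the players. Here every signal is public.

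Lehrer (1991) shows that private histories can serve as a correlation device. Mailath, Matthews, and Sekiguchi (2002) and Kandori and Obara (2006) show that private strategies can improve on public ones. These papers concern long-lived players. With short-lived players, Fudenberg and Levine (1994) show that private strategies add nothing under a product structure. I know of no earlier result that attains commitment payoffs when that structure fails.

The use of a rare committed type follows Kreps and Wilson (1982), Milgrom and Roberts (1982), and Fudenberg and Levine (1992). There, as in Pei's (2021) model with rational types, the types are exogenous. The classical reputation bounds apply to all equilibria, whereas my results concern attainable payoffs. Rare secret monitoring appears, with a mediator, in Rahman (2012, 2014). I use blocks with terminal transfers as in Compte (1998) and Kandori and Matsushima (1998), and communication through actions as in Hörner and Olszewski (2006) and Sugaya (2022).

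## 2 Inefficiency in public strategies

There are $n\ge2$ long-lived players with finite action sets $A_i$ and common discount factor $\delta$. Write $A=\prod_iA_i$. In each period $t=0,1,\dots$, they face finitely many new short-lived players, whose action profile $b$ lies in a finite set $B$. All move simultaneously. A signal $y$ is then drawn from a finite set $Y$ with probability $p(y\mid a,b)$. Expected stage payoffs are $u(a,b)$. Both $p$ and $u$ extend linearly to random actions.

Everyone observes past signals and a public uniform draw at the start of each period. A long-lived player also recalls his own actions, and observes nothing else. For $\mu\in\Delta(A)$, let $\mathcal B(\mu)$ be the set of mixed equilibria $\beta$ of the game among the short-lived players when $a$ has distribution $\mu$. The letter $\alpha$ denotes a profile of independent mixed actions of the long-lived players.

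A payoff vector lists $(1-\delta)\mathbf E\sum_t\delta^tu_t$ for every long-lived player and for any fixed, possibly empty, subset of the short-lived roles. Interiors are taken in this space. Let $\mathcal S_\delta$ be the set of sequential equilibrium payoff vectors. A perfect public equilibrium (PPE) is an equilibrium in strategies that depend only on public histories and are optimal after each of them.

**Two markets.** The leading example consists of two copies of the binary case of Vong's game. In market $i\in\{1,2\}$, the buyer chooses whether to trade, $b_i\in\{0,1\}$. The seller chooses the effort $a_i\in\{0,1\}$ that he exerts if trade occurs. The seller gets $b_i(w-ca_i)$, where $0<c<w$. The buyer gets $b_i\nu_{a_i}$, where $\nu_0<0<\nu_1$. She is willing to trade when effort has probability at least $\pi:=-\nu_0/(\nu_1-\nu_0)$. The seller and buyer payoffs consistent with her optimality form the triangle
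$$\mathcal F:=\operatorname{co}\{(0,0),\ (w-c,\nu_1),\ (w-c\pi,0)\},$$
and $w-c\pi$ is the seller's mixed Stackelberg payoff.

Output $q_i$ is good or bad, with distribution $P_{a_i}$. It is good with probability $p_{a_i}$, where $0<p_0<p_1<1$. The two outputs have covariance $\xi$:
$$\Pr(q_1,q_2\mid a)=P_{a_1}(q_1)P_{a_2}(q_2)+\begin{cases}\xi,&q_1=q_2,\\-\xi,&q_1\ne q_2.\end{cases}$$
I assume that all these probabilities are positive. The public signal records both buyers' actions and the output of each market in which trade occurs. Let
$$\Lambda:=\max_{q_1,q_2,a_2}\frac{\Pr(q_1,q_2\mid 0,a_2)}{\Pr(q_1,q_2\mid 1,a_2)}>1.$$

**Proposition 1.** *In the two-market game, for every $\delta$, each seller's payoff in any PPE is at most*
$$\max\Big\{0,\ w-c-\frac{c}{\Lambda-1}\Big\}.$$
*If $\xi=0$, the same bound holds in every Nash equilibrium.*

This is the bound of Fudenberg and Levine (1994), adapted to the example. It is continuous in $\xi$ and lies below $w-c\pi$. With $w=7$, $c=3$, $(p_0,p_1)=(1/4,3/4)$, and $\pi=1/3$, it equals $5/2$ at $\xi=0$, while $w-c\pi=6$. All proofs are in the appendices.

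## 3 Commitment payoffs in private strategies

I first describe what the long-lived players could achieve if they faced no incentive constraints.

**Definition 1.** An $L$-period *commitment profile* is a strategy profile of the $L$-period game, without public randomization, in which the short-lived players best respond. That is, at each public history $h$ with positive probability they play an element of $\mathcal B(\mu_h)$, where $\mu_h$ is the distribution of the current $a$ given $h$. The profile is *fully mixed* if each long-lived player gives each action positive probability at each private history. Its payoff is the expected average of the $L$ stage payoffs.

Let $\mathcal C$ be the closed convex hull of the payoffs of commitment profiles of all lengths. Define $\mathcal C^\circ$ in the same way from fully mixed profiles, and $\mathcal C_1^\circ$ from fully mixed profiles with $L=1$. Longer profiles are included because past actions can correlate the long-lived players' current ones. Since $\mathcal B$ has a closed graph, even $\mathcal C^\circ_1$ contains a vector that gives player $i$ at least $\sup_\alpha\min_{\beta\in\mathcal B(\alpha)}u_i(\alpha,\beta)$.

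**Assumption 1 (noise).** For each $b$, the support of $p(\cdot\mid a,b)$ does not depend on $a$.

**Assumption 2 (estimable payoffs).** For each long-lived player $i$ and each mixed $\beta$, there is a function $\varphi_i(\beta,\cdot)$ on $Y$ such that $\sum_yp(y\mid a,\beta)\varphi_i(\beta,y)=u_i(a,\beta)$ for all $a\in A$.

**Assumption 3 (partners).** Each long-lived player $i$ has a long-lived partner $j\neq i$ with the following properties.

(a) There are a fully mixed $\alpha^\circ$ and a $\beta^\circ\in\mathcal B(\alpha^\circ)$ such that, conditional on each signal that has positive probability under $(\alpha^\circ,\beta^\circ)$, the actions $a_i$ and $a_j$ are not independent.

(b) There are a profile $\hat\alpha$, a response $\hat\beta\in\mathcal B(\hat\alpha)$, two mixed actions $\hat\alpha_j\pm d_j$, and a function $\psi$ on $Y$ as follows. With everyone else at $(\hat\alpha,\hat\beta)$, the action $\hat\alpha_i$ minimizes $\mathbf E[\psi]$ against each of $\hat\alpha_j\pm d_j$, and the two minima differ.

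Part (a) says that a player's own action tells him something about his partner's that the signal does not tell the public. Part (b) says that the partner can raise some statistic even when he tries to keep it low. Each part is required at only one profile, so a buyer's rejection may suppress all information.

Fix the payoffs, with $|A_i|\ge2$ for all $i$. If $|Y|\ge|A||B|$, almost every $p$ satisfies all three assumptions. Full support gives Assumption 1. Linear independence of the distributions $p(\cdot\mid a,b)$ gives Assumptions 2 and 3(b). Assumption 3(a) needs only finitely many $2\times2$ determinants to be nonzero.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and let $v^0$ be a static Nash equilibrium payoff vector. For every $v\in\operatorname{int}\mathcal C^\circ$ with $v_i>v_i^0$ for all long-lived $i$, there is $\delta_0<1$ such that $v\in\mathcal S_\delta$ for every $\delta\in(\delta_0,1)$.*

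**Corollary 1.** *In the two-market game with $\xi\ne0$, every interior point of $\mathcal F\times\mathcal F$ belongs to $\mathcal S_\delta$ for all sufficiently high $\delta$. Moreover, $\mathcal S_\delta\to\mathcal F\times\mathcal F$ in the Hausdorff metric as $\delta\to1$.*

Each market therefore attains, in the limit, the entire set that Vong obtains with a mediator. By Proposition 1, the limit changes discontinuously at $\xi=0$.

The next result needs far fewer signals than the genericity statement above, and it permits harsher threats. Define
$$\underline v_i:=\min\{u_i(\alpha,\beta):\ \beta\in\mathcal B(\alpha),\ \alpha_i\text{ is a best response to }(\alpha_{-i},\beta)\}.$$
This is no greater than any static equilibrium payoff of player $i$.

**Theorem 2.** *Fix the action sets, with $|A_i|\ge2$, and the payoffs $u$. Suppose that $|Y|\ge|A_i|+|A_j|-1$ for all long-lived $i\ne j$. For Lebesgue-almost every $p$, each $v\in\operatorname{int}\mathcal C_1^\circ$ with $v_i>\underline v_i$ for all long-lived $i$ belongs to $\mathcal S_\delta$ for all sufficiently high $\delta$.*

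I now sketch the construction for the central case, in which player $i$ is near his highest equilibrium payoff. Play proceeds in blocks, and changes in continuation payoffs at the end of a block act as transfers. The other long-lived players' transfers can have either sign, so these players can be made indifferent among all strategies at no cost. Player $i$ can only be fined. The task is to make his expected fine small relative to the length of the block. A block has three phases.

In the *opening phase*, everyone mixes for a fixed number of periods. A public lottery then draws a code, which is a string of the partner's actions. The partner audits $i$ if the code matches what she played. Player $i$'s assessment of this event depends on his own past actions, and I summarize it by an exposure $e\in(0,1]$. The lottery makes expected exposure small and independent of his actions. Nevertheless, for every code, some string of his actions has exposure exactly one.

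The long *main phase* determines a public score $G$, bounded below by a constant $\underline G$. Absent an audit, $G$ is player $i$'s total payoff, up to a constant. An audit confiscates the surplus $G-\underline G$ at a rate that makes his expected payoff
$$(1-e)G+e\underline G.$$
All histories with $e<1$ thus have the same preferences, and form a single normal type. A history with $e=1$ is indifferent among all strategies and can act as a committed type.

The two types' strategies are chosen so that their average, given the public history, is always the target commitment. The short-lived players therefore always respond as intended. At first the types differ slightly, with the committed type leaning toward actions that pay less. Player $i$ is fully insured during this stage, out of a small reserve. The reserve runs out only after signals that indicate a long run of low payoffs, such as a seller's run of good outputs. Those same signals make the committed type overwhelmingly likely. The insurance is then withdrawn, and the normal type is left to exploit his reputation. This is worth at least as much as he was promised.

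In the *closing phase*, the partner uses her actions to signal whether the audit applies. Her two types again average to a fixed mixed action. The opening and closing phases have fixed lengths, so their cost vanishes relative to a long main phase.

## 4 The limits of private strategies

Private strategies cannot do better than commitment. For a natural class of payoffs, the restriction to fully mixed commitments is also harmless.

**Proposition 2.** *(i) For every $\delta$, every Nash equilibrium payoff vector lies in $\mathcal C$.*

*(ii) Suppose that each short-lived player's payoff is additively separable in the long-lived players' actions. Suppose also that every pair $(\alpha,\beta)$ with $\beta\in\mathcal B(\alpha)$ is a limit of such pairs with $\alpha$ fully mixed. Then $\mathcal C^\circ=\mathcal C$.*

Under Assumptions 1–3 and the conditions in (ii), this settles every vector that strictly dominates a static equilibrium, except those on the boundary of $\mathcal C$. Such a vector is an equilibrium payoff vector for patient players if and only if it lies in $\mathcal C$.

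Some version of the partner assumption is necessary. With one long-lived player, all opponents use public strategies, so his continuation value cannot depend on his private history. Proposition 1 shows that a second long-lived player does not help when $\xi=0$. In that case all my assumptions hold except Assumption 3(a).

## 5 Concluding remarks

The gains from mediation come from a player knowing something about his own prospects that his short-lived opponents do not. Under the conditions studied here, two long-lived players can create such knowledge themselves. A fixed amount of it is enough for an arbitrarily long block.

The results leave several cases open. They do not characterize the lowest equilibrium payoffs. Vong's game with many effort levels and binary outputs generally violates Assumption 2, and Corollary 1 does not cover it. Finally, the equilibria rely on exact indifference, and I do not know whether they can be purified.

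## Appendix A Preliminaries: blocks and reputations

### A.1 Blocks

Fix a unit vector $\lambda$ in the payoff space. A *scheme* for $\lambda$ consists of a length $T$ and, for each $\delta$ near one, a strategy profile of the $T$-period game and a transfer vector $x^\delta$ that depends on the terminal public history. It must satisfy three conditions.

1. The short-lived players best respond at all on-path public histories.
2. Each long-lived player $i$ maximizes $\mathbf E[\sum_{t<T}\delta^tu_{i,t}+x_i^\delta]$.
3. The transfers are bounded uniformly in $\delta$, and $\lambda\cdot x^\delta\le0$.

Under Assumption 1, long-lived players cannot change the set of on-path public histories, so transfers need to be defined only there. The *value* of the scheme is
$$\liminf_{\delta\to1}\frac1T\,\lambda\cdot\mathbf E\Big[\sum_{t<T}\delta^tu_t+x^\delta\Big].$$
The following lemma applies the argument of Fudenberg and Levine (1994) to blocks.

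**Lemma 1.** *Suppose that Assumption 1 holds, and let $\mathcal W$ be a closed ball of positive radius. If every unit vector $\lambda$ has a scheme with value above $\max_{w\in\mathcal W}\lambda\cdot w$, then $\mathcal W\subseteq\mathcal S_\delta$ for all sufficiently high $\delta$.*

**Proof.** Let $\mathcal W$ have center $v$ and radius $\varrho$. Given a scheme, write $T_\delta=\sum_{t<T}\delta^t$ and $\bar u^\delta=\mathbf E[\sum_{t<T}\delta^tu_t+x^\delta]/T_\delta$. For a promised vector $w\in\mathcal W$, define the next promise by
$$w'=w+(1-\delta)z,\qquad z:=\delta^{-T}\big(T_\delta(w-\bar u^\delta)+x^\delta\big).$$
Then $w=\mathbf E[(1-\delta)\sum_{t<T}\delta^tu_t+\delta^Tw']$. By condition 2, no long-lived player can raise his coordinate of the right side.

Consider a boundary point $v+\varrho\lambda$ and the scheme for $\lambda$. For $w$ near this point and $\delta$ near one, $z$ is bounded and $\lambda\cdot z$ is at most a negative constant. After shrinking the neighborhood, the same holds for $(w-v)\cdot z$. Since
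$$|w'-v|^2=|w-v|^2+2(1-\delta)(w-v)\cdot z+(1-\delta)^2|z|^2,$$
we have $w'\in\mathcal W$ for all high $\delta$. Near an interior point, any scheme has this property because $z$ is bounded. By compactness, finitely many schemes and one threshold for $\delta$ cover $\mathcal W$.

Play the schemes in succession, updating the promise and ignoring private histories from earlier blocks. Promises are bounded, so iterating the inequality for one block shows that this is a Nash equilibrium with the promised payoffs.

The passage to sequential equilibrium follows Sekiguchi (1997). At off-path public histories, prescribe a static equilibrium forever. This is optimal under any beliefs, and only a short-lived player can cause such a history. At on-path public histories, Assumption 1 and Bayes' rule determine each long-lived player's belief, whatever his own past actions. Where those actions are inconsistent with his strategy, replace his continuation by one that is optimal at all such histories. Other players give these histories probability zero, so their incentives and the outcome are unchanged. Any limit of beliefs induced by trembles completes the equilibrium. ∎

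### A.2 Reputations

Consider a single player who chooses $s$ from a finite set $S$ in each of $R$ rounds. Each round produces a public outcome $z$ from a finite set, with probability $P(z\mid s)$. Public randomization is available between rounds. Let $\sigma^*\in\Delta(S)$ have full support, and write $P^*=P(\cdot\mid\sigma^*)$. Discard outcomes with $P^*(z)=0$. Let
$$f(z)=\sum_sd(s)\frac{P(z\mid s)}{P^*(z)},\qquad\text{where }\sum_sd(s)=0,\tag{1}$$
and set $K=\max\{1,\max_z|f(z)|\}$. The function $f$ has mean zero under $P^*$.

**Lemma 2.** *Fix $\eta,\varepsilon\in(0,1)$. For all sufficiently large $R$, there are public strategies $\sigma^N,\sigma^C$ and a function $G$ of the terminal public history with the following properties.*

*(a) Suppose that the player uses $\sigma^C$ with prior probability $\varepsilon$ and $\sigma^N$ otherwise. Let $r(h)$ be the posterior probability of $\sigma^N$. At every on-path public history $h$,*
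$$r(h)\sigma^N(h)+(1-r(h))\sigma^C(h)=\sigma^*.$$

*(b) At every on-path terminal history, $-4KR\le G\le\sum_{k=1}^Rf(z_k)$.*

*(c) The strategy $\sigma^N$ maximizes $\mathbf E[G]$ over all strategies, and the maximum is $-2\eta R$.*

**Proof.** Write $X_k=f(z_1)+\dots+f(z_k)$. Let $\tau$ be the first $k\le R$ with $X_k\le-\eta R$, if there is one.

**Step 1: play until $\tau$.** Choose $\theta>0$ such that $\theta|d(s)|\le\sigma^*(s)$ for all $s$, $\theta K\le1/2$, and $\theta K^2\le\eta/2$. In the rounds up to and including $\tau$, set
$$\sigma^N=\sigma^*+\theta(1-r)d,\qquad\sigma^C=\sigma^*-\theta rd.$$
This satisfies (a). After outcome $z$, the log odds of $\sigma^N$ change by
$$\log\frac{1+\theta(1-r)f(z)}{1-\theta rf(z)}\le\theta f(z)+\theta^2K^2.$$
Hence the posterior after round $\tau$ satisfies
$$r_\tau\le\varepsilon^{-1}\exp(-\theta\eta R/2).\tag{2}$$
If $\tau$ does not occur, set $G=-2\eta R$. This is less than $X_R$.

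**Step 2: play after $\tau$.** Fix the history $h_\tau$, and let $\rho=\frac12\min_s\sigma^*(s)$. Define an auxiliary finite game between the player and one fictitious referee for each nonterminal outcome history $h$ that equals or extends $h_\tau$.

The player chooses an element of $S$ for each such $h$. Each referee chooses whether to stop. The player receives the expectation of
$$\widetilde G=\begin{cases}-KR,&\text{if the outcomes pass through a history whose referee stops},\\X_R,&\text{otherwise.}\end{cases}$$
The referee at $h$ receives zero from continuing. From stopping she receives
$$r_\tau P^N(h\mid h_\tau)-\rho P^*(h\mid h_\tau).$$
Here $P^N$ is computed from the player's plan without regard to stops, and $P^*$ from repeated play of $\sigma^*$.

Take a mixed Nash equilibrium of this game. Let $\sigma^N(h)$ be the distribution of the player's choice conditional on the outcome history $h$, defined arbitrarily if $h$ has probability zero. This public strategy induces the same distribution of outcomes as his mixed plan, so it is optimal. Implement the referees' mixtures by public randomization. After a stop, let both $\sigma^N$ and $\sigma^C$ play $\sigma^*$.

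Put $r(h)=r_\tau P^N(h\mid h_\tau)/P^*(h\mid h_\tau)$. Play continues at $h$ only if $r(h)\le\rho$. In that case
$$\sigma^C(h):=\frac{\sigma^*-r(h)\sigma^N(h)}{1-r(h)}$$
is a probability distribution. By induction, $r(h)$ is the true posterior until a stop, and (a) holds.

**Step 3: the score after $\tau$.** Let $V(h_\tau)$ be the player's payoff in the auxiliary equilibrium. Suppose that he deviates to $\sigma^*$ in every round. Then $X_k$ is a martingale, and $r(h)$ is a nonnegative martingale. A stop requires $r(h)\ge\rho$, so the maximal inequality bounds its probability by $r_\tau/\rho$. Therefore
$$V(h_\tau)\ge X_\tau-2KR\,\frac{r_\tau}{\rho}\ge-\eta R-K-2KR\,\frac{r_\tau}\rho\ge-2\eta R.$$
By (2), the last inequality holds for all large $R$, uniformly in $h_\tau$.

Set $G=\widetilde G-V(h_\tau)-2\eta R$. Then $G\le\widetilde G\le X_R$. Also $G\ge-4KR$, because $|\widetilde G|$ and $|V(h_\tau)|$ are at most $KR$. This proves (b). At each $h_\tau$, the maximal conditional expectation of $G$ is $-2\eta R$, and $\sigma^N$ attains it. If $\tau$ does not occur, $G$ equals the same number. This proves (c). ∎

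## Appendix B Proofs

### B.1 Proof of Proposition 1

In a PPE, a seller's optimal continuation value is a function $U(h)$ of the public history. This is also true in any Nash equilibrium when $\xi=0$. The likelihood of the signals then factors across sellers, so his belief about the other seller's private history does not depend on his own past actions.

Let $\overline U$ be the supremum of $U$ over on-path public histories, ignoring null sets of public draws. Fix such a history $h$, and let $\beta$ be the probability that his buyer trades. Let $\ell_a\ge0$ be the expected shortfall of next period's value from $\overline U$ when he chooses effort $a$. By the definition of $\Lambda$, we have $\ell_0\le\Lambda\ell_1$.

If $\beta>0$, he exerts effort with positive probability, so effort is optimal. Hence $\delta(\ell_0-\ell_1)\ge(1-\delta)\beta c$, and
$$U(h)=(1-\delta)\beta(w-c)+\delta\overline U-\delta\ell_1\le(1-\delta)\beta\Big(w-c-\frac c{\Lambda-1}\Big)+\delta\overline U.$$
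If $\beta=0$, then $U(h)\le\delta\overline U$. Taking the supremum over $h$ gives the bound. ∎

### B.2 Proof of Theorem 1

Choose a closed ball $\mathcal W\subset\operatorname{int}\mathcal C^\circ$ around $v$ on which every long-lived player gets strictly more than in $v^0$. Fix a unit vector $\lambda$. Some fully mixed commitment profile, of length $L$ say, has a payoff $v^*$ with $\lambda\cdot v^*>\max_{\mathcal W}\lambda\cdot w$. I verify the hypothesis of Lemma 1.

Let $\beta_t$ be the short-lived players' prescribed action in period $t$, which is a function of the public history. Write $\hat u_{i,t}=\varphi_i(\beta_t,y_t)$. By Assumption 2, under any strategies of the long-lived players,
$$\mathbf E\sum_{t<T}\delta^t(u_{i,t}-\hat u_{i,t})=0.\tag{3}$$
The transfer $-\sum_t\delta^t\hat u_{i,t}$ therefore makes player $i$ indifferent among all strategies.

Two cases are immediate.

- Suppose that $\lambda$ has a nonzero short-lived coordinate. Play the commitment profile, make all long-lived players indifferent, and use that coordinate to set $\lambda\cdot x^\delta=0$. The value is $\lambda\cdot v^*$.
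- Suppose that all short-lived coordinates of $\lambda$ are zero and $\lambda\le0$. Play the static equilibrium once, without transfers. The value is $\lambda\cdot v^0>\max_{\mathcal W}\lambda\cdot w$.

In the remaining case, all short-lived coordinates of $\lambda$ are zero and $\lambda_i>0$ for some long-lived $i$. Let $j$ be his partner, and fix $\eta\in(0,1)$.

**Step 1: rounds.** A round is an $L$-period interval in which everyone except $i$ follows the commitment profile afresh, ignoring earlier history. Let $S$ be the set of $i$'s pure strategies in the $L$-period game. Let $z$ be the round's signal sequence, and $P(z\mid s)$ its distribution. His fully mixed commitment strategy is equivalent to some $\sigma^*\in\Delta(S)$ with full support. Define
$$g(z)=\frac1{\lambda_i}\Big(\sum_{t\text{ in the round}}\lambda\cdot\hat u_t-L\,\lambda\cdot v^*\Big).$$
This function has mean zero under $P^*$.

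Let $f$ be the orthogonal projection of $g$ onto the span of the functions $P(\cdot\mid s)/P^*$, using the inner product weighted by $P^*$. Then
$$\mathbf E[f\mid s]=\mathbf E[g\mid s]\quad\text{for all }s\in S.\tag{4}$$
In particular, $f$ has mean zero under $P^*$, so it has the form (1). Let $K$ be the corresponding constant, and set $\gamma=\eta/(4K)$.

The block consists of $m$ opening periods, $R$ rounds, and $m'$ closing periods. I choose $m$ and $m'$ independently of $R$.

**Step 2: the closing phase.** Use the objects in Assumption 3(b). By linearity, $\hat\alpha_i$ minimizes $\mathbf E[\psi]$ against $\hat\alpha_j+\vartheta d_j$ for every $\vartheta\in[-1,1]$, and the minimum has the form $\psi_0+\vartheta\Delta$. Replacing $d_j$ by $-d_j$ if necessary and adding a constant to $\psi$, assume that $\Delta>0$ and $\psi>0$.

Player $j$ enters this phase knowing a flag $F\in\{0,1\}$, defined in Step 3. Let $\bar F_t$ be the probability of $F=1$ given the public history, under the prescribed strategies. In closing period $t$, player $j$ plays
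$$\hat\alpha_j+(F-\bar F_t)d_j,$$
and everyone else follows $(\hat\alpha,\hat\beta)$. Given the public history, the long-lived players' actions have distribution $\hat\alpha$. Thus the short-lived players best respond.

Define the positive public variable
$$\Pi=\prod_{t\text{ closing}}\frac{\psi(y_t)+\bar F_t\Delta}{\psi_0+\Delta},\qquad\text{and let}\qquad\zeta=\Big(\frac{\psi_0}{\psi_0+\Delta}\Big)^{m'}.$$
Given $F$ and the past, each factor has expectation at least $(\psi_0+F\Delta)/(\psi_0+\Delta)$ whatever $i$ does, with equality under $\hat\alpha_i$. Consequently, for any strategy of $i$,
$$\mathbf E[\Pi\mid F,\text{ play before the closing phase}]\ge\zeta+(1-\zeta)F,\tag{5}$$
with equality if he plays $\hat\alpha_i$ throughout the phase.

**Step 3: the opening phase.** Everyone plays $(\alpha^\circ,\beta^\circ)$ independently in each of the $m$ periods. Let $Q(a_j\mid a_i,y)$ be the conditional distribution of $j$'s action in such a period. By Assumption 1, it is defined for every $a_i$ and every on-path $y$. By Assumption 3(a), it varies with $a_i$ at every such $y$. Therefore
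$$J:=\min_y\sum_{a_j}\max_{a_i}Q(a_j\mid a_i,y)>1,$$
where the minimum is over on-path signals. Choose $m$ so that $4J^{-m}\le\gamma$. Then choose $m'$ so that $\zeta\le|A_j|^{-m}$, which implies $\zeta\le1/2$.

Fix the opening signals $\mathbf y$. For a string $\omega\in A_i^m$ of $i$'s actions and a code $\kappa\in A_j^m$, define
$$H(\kappa,\omega)=\zeta+(1-\zeta)\prod_{t<m}Q(\kappa_t\mid\omega_t,y_t),\qquad\overline H(\kappa)=\max_\omega H(\kappa,\omega).$$
After the opening periods, a public lottery draws $\kappa$ with probability proportional to $\overline H(\kappa)$. This is the normalized maximum-likelihood weighting of Shtarkov (1987). Set $F=1$ if $j$'s opening actions equal $\kappa$, and $F=0$ otherwise.

Define $i$'s exposure as $e=H(\kappa,\omega)/\overline H(\kappa)\in(0,1]$. Averaging over the lottery gives
$$\mathbf E[e\mid\omega,\mathbf y]=\frac{\zeta|A_j|^m+1-\zeta}{\sum_\kappa\overline H(\kappa)}=:\bar e(\mathbf y)\le\frac2{J^m/2}\le\gamma.\tag{6}$$
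This expectation does not depend on $\omega$.

Every string $\omega$ has positive probability given $(\mathbf y,\kappa)$, so $\Pr(e=1\mid\mathbf y,\kappa)>0$. Choose $\varepsilon\in(0,1)$ below these finitely many probabilities. If $e=1$, player $i$ privately adopts type $C$ with probability $\varepsilon/\Pr(e=1\mid\mathbf y,\kappa)$. In all other cases he adopts type $N$. The public probability of type $C$ is then $\varepsilon$ after every $(\mathbf y,\kappa)$.

**Step 4: the main phase.** Take $R$ large, and apply Lemma 2 to $f$, $\eta$, and $\varepsilon$. During the $R$ rounds, types $N$ and $C$ use $\sigma^N$ and $\sigma^C$. Given the public history at the start of a round, $i$'s strategy for that round has distribution $\sigma^*$, by Lemma 2(a). The other players randomize afresh. Play within the round therefore has the same distribution as the commitment profile, and the short-lived players best respond.

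**Step 5: transfers.** Write $V=-2\eta R$ and $\underline G=-4KR$. Define the public variable
$$\Gamma=G-\frac{\Pi}{\overline H(\kappa)}(G-\underline G)-(\gamma-\bar e(\mathbf y))(V-\underline G).$$
Both subtracted terms are nonnegative, so $\Gamma\le G\le\sum_kf(z_k)$.

Set the short-lived coordinates of $x^\delta$ to zero. Give each long-lived player other than $i$ the transfer that makes him indifferent. In particular, $j$ is willing to mix in the opening phase and to signal as prescribed. Give player $i$
$$x_i^\delta=-\sum_{t<T}\delta^t\hat u_{i,t}+\frac{RL\,\lambda\cdot v^*}{\lambda_i}+\sum_{k=1}^R(g-f)(z_k)+\Gamma-C_0,\tag{7}$$
where $\lambda_iC_0=1+(m+m')\max|\lambda\cdot\hat u_t|$. Only finitely many actions $\beta_t$ are used, so $C_0$ is finite, and it does not depend on $R$. The definition of $g$ and the bound on $\Gamma$ give
$$\lambda\cdot x^\delta\le\sum_{t\text{ in the main phase}}\lambda\cdot\hat u_t-\sum_{t<T}\delta^t\lambda\cdot\hat u_t-\lambda_iC_0.$$
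The right side is at most $-1$ at $\delta=1$. For fixed $R$, it is therefore negative for $\delta$ near one. The transfers are bounded uniformly in $\delta$.

**Step 6: player $i$'s incentives.** By (3) and (4), under any strategy his total payoff is
$$\frac{RL\,\lambda\cdot v^*}{\lambda_i}-C_0+\mathbf E[\Gamma].$$
It remains to show that the prescribed strategy maximizes $\mathbf E[\Gamma]$.

The other players' behavior in the main phase does not depend on their opening actions. Whatever strategy $i$ uses, his probability of $F=1$ at the end of that phase is therefore still $\prod_tQ(\kappa_t\mid\omega_t,y_t)$. By (5), his conditional expectation of $\Pi/\overline H(\kappa)$ is at least $e$, with equality if he plays $\hat\alpha_i$.

At that point $G$ is known, and $G\ge\underline G$. His conditional expectation of the first two terms of $\Gamma$ is thus at most
$$(1-e)G+e\underline G.$$
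Now condition only on the opening phase and the code. Since $e\le1$, Lemma 2(c) bounds the expectation of this expression by $(1-e)V+e\underline G$. The strategy $\sigma^N$ attains the bound. When $e=1$, so does $\sigma^C$.

Finally, average over the code using (6), and include the last term of $\Gamma$. For every $(\omega,\mathbf y)$,
$$\mathbf E[\Gamma\mid\omega,\mathbf y]\le V-\gamma(V-\underline G),$$
with equality under the prescribed continuation. The right side is a constant, so every way of playing the opening phase is optimal. The prescribed strategy is therefore a best response.

**Step 7: the value.** Since $\gamma(V-\underline G)\le\eta R$, we have $\mathbf E[\Gamma]\ge-3\eta R$. The value of the scheme is at least
$$\frac{RL\,\lambda\cdot v^*-\lambda_i(3\eta R+C_0)}{RL+m+m'}.$$
As $R\to\infty$, this tends to $\lambda\cdot v^*-3\eta\lambda_i/L$. Taking $\eta$ small and then $R$ large makes it exceed $\max_{\mathcal W}\lambda\cdot w$. Lemma 1 completes the proof. ∎

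### B.3 Proof of Corollary 1

Assumption 1 holds because all output pairs have positive probability. Assumption 2 holds with
$$\varphi_i=b_i\Big(w-c\,\frac{\mathbf 1\{q_i\text{ is good}\}-p_0}{p_1-p_0}\Big).$$

For Assumption 3, let both sellers exert effort with a probability in $(\pi,1)$, so that both buyers trade. For each output pair, the $2\times2$ matrix $(\Pr(q_1,q_2\mid a_1,a_2))_{a_1,a_2}$ has determinant $\xi(p_1-p_0)^2\ne0$. This gives part (a). For part (b), let $\psi$ indicate a good output in $j$'s market. Its expectation depends on $a_j$ and not on $a_i$.

Each vertex of $\mathcal F$ is a limit of payoffs from a fully mixed effort and a best response by the buyer. Choosing these independently across markets gives $\mathcal F\times\mathcal F\subseteq\mathcal C_1^\circ$. Rejection and shirking form a static equilibrium with zero payoffs, so Theorem 1 applies to every interior point.

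Conversely, in any equilibrium, the expected stage payoffs in each market lie in $\mathcal F$ at every on-path public history. Hence $\mathcal S_\delta\subseteq\mathcal F\times\mathcal F$. Finitely many interior points approximate this compact set to any given accuracy, which gives convergence. ∎

### B.4 Proof of Theorem 2

**Step 1: the generic set.** A pair $(\alpha,\beta)$ has *pairwise full rank* if, for all long-lived $i\ne j$, the vectors $p(\cdot\mid a_i,\alpha_{-i},\beta)$ and $p(\cdot\mid a_j,\alpha_{-j},\beta)$ together span a space of dimension $|A_i|+|A_j|-1$. Their only linear relation is then that both families average to $p(\cdot\mid\alpha,\beta)$. This has the following consequence.

(R) Given functions on $A_i$ and $A_j$ with equal means under $\alpha$, some function of $y$ has the first as its expectation when $i$ alone varies his action, and the second when $j$ alone varies hers.

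For fixed $(\alpha,\beta)$, pairwise full rank holds for almost every $p$. Indeed, the corresponding distributions on $A\times B$ span a space of dimension $k=|A_i|+|A_j|-1\le|Y|$. Choose $k-1$ functions on $A\times B$ that, together with the constant function, separate the points of this space. Perturb uniform monitoring by adding small multiples of them to the probabilities of $k-1$ signals, and balance the change on another signal. The resulting $p$ is injective on the space. Thus some relevant minor is a nonzero polynomial in $p$.

Fix the following countable list of pairs, which does not depend on $p$:

1. a dense subset of the pairs with $\alpha$ fully mixed and $\beta\in\mathcal B(\alpha)$, one of which is called $(\alpha^\circ,\beta^\circ)$;
2. the same pairs with one long-lived player's mixed action replaced by a pure action;
3. for each $i$, a pair attaining $\underline v_i$;
4. for each $j$, a pair $(\alpha^j,\beta^j)$ with $\beta^j\in\mathcal B(\alpha^j)$, in which $j$ mixes uniformly and the other long-lived players use pure actions.

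Almost every $p$ has full support and has pairwise full rank on the whole list. Almost every $p$ also satisfies Assumption 3(a) at $(\alpha^\circ,\beta^\circ)$ for all $i\ne j$. For that, it suffices that for each $y$, one $2\times2$ minor of the matrix $(p(y\mid a_i,a_j,\alpha^\circ_{-ij},\beta^\circ))_{a_i,a_j}$ be nonzero, and each such minor is a nonzero polynomial in $p$.

Fix such a $p$. Choose a closed ball $\mathcal W\subset\operatorname{int}\mathcal C_1^\circ$ around $v$ on which each long-lived $i$ gets more than $\underline v_i$. Given $\lambda$, choose a pair $(\alpha^*,\beta^*)$ from item 1 whose payoff $v^*$ satisfies $\lambda\cdot v^*>\max_{\mathcal W}\lambda\cdot w$.

**Step 2: directions handled by public strategies.** Suppose that $\lambda$ is not plus or minus the unit vector of a long-lived player. Play $(\alpha^*,\beta^*)$ once. For each long-lived $i$, choose a coordinate $j\ne i$ with $\lambda_j\ne0$. Give $i$ a transfer whose expectation under $a_i$ is $v_i^*-u_i(a_i,\alpha_{-i}^*,\beta^*)$, and add $-\lambda_i/\lambda_j$ times this transfer to coordinate $j$. If $j$ is long-lived, use (R) to make its expectation zero under each of her actions. All long-lived players are then indifferent, $\lambda\cdot x=0$, and the value is $\lambda\cdot v^*$.

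If $\lambda$ is minus the unit vector of $i$, play the pair attaining $\underline v_i$. Give $i$ no transfer, and use (R) to make the other long-lived players indifferent. The value is $-\underline v_i>\max_{\mathcal W}\lambda\cdot w$.

It remains to treat the unit vector of a long-lived player $i$. I adapt the scheme of Appendix B.2, with $L=1$ and any partner $j\ne i$.

**Step 3: signaling periods.** In a signaling period with sender $k$, everyone else follows $(\alpha^k,\beta^k)$. The sender plays $\alpha_k^k+\vartheta d_k$ for some $\vartheta\in[-1,1]$, where $d_k$ is a small nonzero vector whose entries sum to zero.

By (R), each long-lived $\ell\ne k$ has a statistic $\chi_\ell(y)$ with two properties. Its mean is zero under every action of the sender when the others comply. Its mean is one when $\ell$ alone deviates and $\vartheta=0$. Take $d_k$ small enough that the latter mean is at least $1/2$ for all $|\vartheta|\le1$.

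The sender's actions induce linearly independent signal distributions. Hence, when the others comply, some statistic $\psi^k$ has mean $\vartheta$. For the same reason, each long-lived player's payoff has an estimator that is unbiased under every action of the sender.

For $\ell\ne k$, add $M\chi_\ell$ to $\ell$'s estimator. When he is charged this modified estimator, his net expected stage payoff is zero if he complies. If he deviates, it is as negative as desired for large $M$, uniformly in $\vartheta$.

With sender $j$, the statistic $\psi=\psi^j+M'\chi_i$ satisfies Assumption 3(b) for large $M'$. Use these signaling periods for the closing phase, with $M$ large and independent of $R$.

**Step 4: the remaining estimators.** In opening periods, give each long-lived player an estimator that is unbiased for each of his own actions against $(\alpha^\circ,\beta^\circ)$. In the main phase, do the same for $i$ against $(\alpha^*,\beta^*)$. These estimators exist by (R).

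For a long-lived $\ell\ne i$, item 2 of the list gives a function $\varphi_\ell(a_i,y)$ that is unbiased for $u_\ell$ under every pair $(a_i,a_\ell)$ when the rest follow $(\alpha^*,\beta^*)$. Define
$$D_\ell=\sum_{t\text{ in the main phase}}\delta^t\varphi_\ell(a_{i,t},y_t).$$
Under every strategy of $\ell$, the expectation of $D_\ell$ equals his expected discounted payoff in the main phase. This amount is not public, but player $i$ knows it.

Choose $\overline D>2\max_\ell\max|D_\ell|$, uniformly in $\delta$. After the closing phase, add one signaling period with sender $i$ for each long-lived $\ell\ne i$. Let $E_\ell$ be the expectation of $D_\ell$ given the public history at the start of that period, under the prescribed strategies. Player $i$ uses
$$\vartheta=(D_\ell-E_\ell)/\overline D.$$
The public mean of $\vartheta$ is zero, so the short-lived players best respond. Charge $\ell$ the amount $E_\ell+\overline D\psi^i(y)$. If he complies, its conditional mean is $D_\ell$. In these periods, take $M$ large enough that no change in this charge can make a deviation profitable.

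**Step 5: incentives and value.** Each long-lived $\ell\ne i$ pays this charge, together with his discounted estimators for all periods outside the main phase. His expected total payoff is at most zero under any strategy, and it equals zero under the prescribed one.

Player $i$ receives (7), with $C_0$ enlarged to cover the $n-1$ added periods. He is the sender in those periods, so his estimators, and hence $C_0$, do not depend on $R$. For him, the left side of (3) is now at most zero under any strategy, and it is zero whenever he complies in the closing phase. The added periods do not affect $\Gamma$. Steps 6 and 7 of Appendix B.2 therefore apply, with $n-1$ added to the length of the block. Lemma 1 completes the proof. ∎

### B.5 Proof of Proposition 2

(i) Fix a Nash equilibrium. For almost every realization of the first $L$ public draws, its first $L$ periods form a commitment profile. The expected average payoff $\bar u_L$ over those periods therefore lies in $\mathcal C$. The equilibrium payoff vector equals
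$$\sum_{L\ge1}(1-\delta)^2\delta^{L-1}L\,\bar u_L.$$
The weights sum to one, so this vector also lies in $\mathcal C$.

(ii) Fix an $L$-period commitment profile with behavior strategies $\sigma_i$. I approximate it by fully mixed commitment profiles. At public histories that originally have probability zero, prescribe a fixed fully mixed $\alpha$ and an element of $\mathcal B(\alpha)$.

At any other public history $h$, let $\alpha$ be the profile of marginals of $\mu_h$, and let $\beta$ be the prescribed response. By separability, $\mathcal B$ depends only on marginals, so $\beta\in\mathcal B(\alpha)$. Given a small $\epsilon>0$, choose a fully mixed $\alpha'$ and a $\beta'\in\mathcal B(\alpha')$ within $\epsilon$ of $(\alpha,\beta)$. Take them close enough that $\alpha_i'>(1-\epsilon)\alpha_i$ in every coordinate.

Let $\tilde\alpha_i$ be the marginal that $\sigma_i$ would induce at $h$, given the perturbed play in earlier periods. If the earlier perturbations are small enough, then $\alpha_i'>(1-\epsilon)\tilde\alpha_i$ as well. At each private history consistent with $h$, let player $i$ use
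$$(1-\epsilon)\sigma_i+\alpha_i'-(1-\epsilon)\tilde\alpha_i.$$
This is a fully mixed action within $\epsilon$ of $\sigma_i$ in total variation. Its marginal at $h$ is exactly $\alpha_i'$, so $\beta'$ is a best response.

Choose the sizes of the perturbations backward, from the last period to the first. This yields fully mixed commitment profiles whose payoffs converge to the original payoff. Hence $\mathcal C\subseteq\mathcal C^\circ$. The reverse inclusion holds by definition. ∎
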